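# Pure Exploration in General-Sum Games: All the Possible Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an $\epsilon$-equilibrium of a finite general-sum game from noisy payoff queries. This is a pure exploration problem with infinite answers that Poiani, Bernasconi and Celli (2026) left open. On every game we prove matching lower and upper bounds of order $\epsilon^{-\alpha}\log(1/\delta)$, and we determine exactly which exponents $\alpha$ occur. For Nash equilibria with two players they are $0$, $1$ and $2$. With three or more players they are $0$, $1$, $4/3$ and all the rationals in $[3/2,2]$. We also find all the exponents for correlated and coarse correlated equilibria. The intermediate Nash rates require answers that are deliberately perturbed away from every exact equilibrium. In almost all large win-lose bimatrix games, such answers reduce the cost from $\epsilon^{-2}$ to $\epsilon^{-1}$.

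## 1 INTRODUCTION

A pure exploration algorithm samples unknown distributions until it can answer a question about them with error probability at most $\delta$. With a unique correct answer, the optimal cost as $\delta\to0$ is $T^*(\mu)\log(1/\delta)$, where the characteristic time $T^*(\mu)$ is given by a max-min problem (Garivier and Kaufmann, 2016). With several correct answers, the cost is that of the answer that is easiest to certify (Degenne and Koolen, 2019).

Poiani et al. (2026) extend this principle to infinite answer sets under regularity assumptions. One of their applications is learning an $\epsilon$-Nash equilibrium of a two-player zero-sum game. Their argument uses the convexity of the set of correct answers, and they leave general-sum games to future work. Their lower bound is also asymptotic in $\delta$, and its dependence on $\epsilon$ is implicit. It therefore does not reveal how much is gained by choosing among infinitely many correct answers.

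In general-sum games the gain can be polynomial in $1/\epsilon$. Let two players each choose $0$ or $1$, and let both lose one unit if both choose $1$. The profile $(0,0)$ is an equilibrium, but each player is indifferent there. Certifying it requires estimating payoffs to accuracy $\epsilon$, which costs order $\epsilon^{-2}$ samples. Now let each player choose $1$ with probability $t$. The regret is only $t^2$, while action $0$ beats action $1$ by a margin of $t$. With $t$ of order $\sqrt\epsilon$, this answer survives estimation errors of order $\sqrt\epsilon$, so order $\epsilon^{-1}$ samples suffice.

In this work, we determine how far this effect can go.

### 1.1 Contributions

We first prove a non-asymptotic lower bound for every finite game (Theorem 1). It has order $\epsilon^{-\alpha(\mu)}\log(1/\delta)$, where the exponent $\alpha(\mu)$ depends on the game $\mu$. A single algorithm matches it on every game (Theorem 4). The constants in these rates depend on the game, but not on $\epsilon$ or $\delta$.

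Our main result is the complete list of exponents (Theorems 2 and 3). Every listed value occurs, and no other value does.

| Problem | Possible exponents |
|---|---|
| Nash, two-player zero-sum | $\{0,2\}$ |
| Nash, two players | $\{0,1,2\}$ |
| Nash, $m\ge3$ players | $\{0,1,4/3\}\cup(\mathbb Q\cap[3/2,2])$ |
| Coarse correlated, $m\ge2$ players | $\{0\}\cup\{2/k:k=1,\dots,m\}$ |
| Correlated, $m\ge2$ players | $\{0\}\cup\{2/k:k=1,2,\dots\}$ |

We also give algebraic criteria for the three isolated Nash exponents (Proposition 1), and we show that a random win-lose bimatrix game has exponent $1$ with probability tending to one (Proposition 3). No intermediate Nash rate can be attained with answers that stay within $O(\epsilon)$ of an exact equilibrium (Corollary 1).

**Additional Related Works.** The closest work is by Maiti et al. (2023), who give instance-dependent bounds for $n\times2$ zero-sum games. They obtain rates of order $1/\epsilon$ for a weaker objective, matching the value of the game, and for Nash equilibria of matrices that change with $\epsilon$. Our alternative models generalize their row shifts. Zhou et al. (2017) identify pure saddle points. Jiang and Zhang (2026) obtain a rate of order $1/\epsilon$, up to logarithms, for controlling the bias of a zero-sum equilibrium estimate. For general-sum games, Areyan Viqueira et al. (2019) use progressive sampling to estimate payoffs to accuracy of order $\epsilon$. We know of no earlier tight rate strictly between $\epsilon^0$ and $\epsilon^{-2}$ for identifying an $\epsilon$-equilibrium of a fixed game.

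Trembles go back to Selten (1975), and equilibria that hold on a whole set of payoffs are known as ex post equilibria (see Aghassi and Bertsimas, 2006). Semialgebraic asymptotics are a classical tool in game theory (Bewley and Kohlberg, 1976; Blume and Zame, 1994). Our classification is similar in spirit to that of finite partial monitoring games (Bartók et al., 2014).

## 2 PRELIMINARIES

**Mathematical Background.** All norms are $\ell_\infty$ norms unless stated otherwise, and vector inequalities are coordinatewise. We write $f\asymp g$ if $f/g$ lies between two positive constants. These constants, those in $O(\cdot)$, and those denoted by $\kappa,C>0$ may depend on the game. We use two standard facts.

- **(F1)** A function defined from polynomials by minima and maxima over semialgebraic sets is semialgebraic. A semialgebraic $f:(0,1)\to[0,\infty)$ either vanishes near $0$ or satisfies $f(r)\sim\kappa r^\gamma$ as $r\to0$, with $\gamma\in\mathbb Q$. These are the Tarski–Seidenberg and Puiseux theorems (Bochnak et al., 1998).
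- **(F2)** For every matrix $H$ there is $C$ such that each vector $y$ lies within distance $C\|(Hy)_+\|$ of the cone $\{u:Hu\le0\}$ (Hoffman, 1952).

**Games and Answers.** There are $m\ge2$ players with finite action sets $A_i$, each of size at least two. Let $A=\prod_iA_i$. A game $\mu$ specifies a payoff $\mu_i(p)$ for each player $i$ and profile $p\in A$. Payoffs extend to distributions by expectation.

An answer is a distribution $x$ on $A$, with marginals $x_i$. A *constraint* is a triple $c=(i,S,a)$ with $S\subset A_i$ and $a\in A_i\setminus S$. Its regret and weight are
$$R_c(\mu,x)=\sum_{p:\,p_i\in S}x(p)\big(\mu_i(a,p_{-i})-\mu_i(p)\big),\qquad w_c(x)=x_i(S).$$
The set $\mathcal X^\star(\mu)$ of correct answers consists of those $x$ with $R_c(\mu,x)\le\epsilon$ for every constraint of the problem. We consider three problems.

- *Coarse correlated:* the constraints have $S=A_i\setminus\{a\}$. We write them as $c=(i,a)$.
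- *Nash:* the constraints are the same, and $x$ must be a product distribution.
- *Correlated:* the constraints have $|S|=1$.

Summing the players' regrets, as Poiani et al. (2026) do, changes $\epsilon$ by at most a constant factor and leaves the exponents unchanged.

**Learning Model.** There are $K=m|A|$ arms. Arm $(i,p)$ returns independent $\mathcal N(\mu_i(p),1)$ samples. The model class $\mathcal M$ is $\mathbb R^K$, or the subspace $\mu_2=-\mu_1$ in the two-player zero-sum case. An algorithm receives $\epsilon$ and $\delta$, samples adaptively, stops at a time $\tau$ and returns $\hat x$. It is *$\delta$-correct* if, on every $\mu\in\mathcal M$, it stops almost surely and $\mathbb P_\mu(\hat x\notin\mathcal X^\star(\mu))\le\delta$.

**Alternative Models and Divergences.** Let $\neg x=\{\lambda\in\mathcal M:x\notin\mathcal X^\star(\lambda)\}$. The characteristic time of Poiani et al. (2026) is given by
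$$T^*_\epsilon(\mu)^{-1}=\sup_{x\in\mathcal X^\star(\mu)}\ \sup_{\omega}\ \inf_{\lambda\in\neg x}\ \sum_{k=1}^K\omega_k\frac{(\mu_k-\lambda_k)^2}{2},$$
where $\omega$ ranges over probability vectors. Let $\mathrm{kl}$ denote binary relative entropy. By Lemma 1 of Kaufmann et al. (2016), every event $E$ determined at time $\tau$ satisfies
$$\tfrac12\|\mu-\lambda\|^2\,\mathbb E_\mu[\tau]\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\lambda(E)\big).\tag{1}$$

## 3 LOWER BOUND

### 3.1 Robust Answers

**Definition 1.** For $r,\epsilon\ge0$, an answer $x$ is *$(r,\epsilon)$-robust* for $\mu$ if $R_c(\mu,x)+rw_c(x)\le\epsilon$ for every constraint $c$.

The linear form $R_c(\cdot,x)$ has $\ell_1$ norm $2w_c(x)$. Hence $x$ is $(r,\epsilon)$-robust exactly when it is correct for every game in $\mathbb R^K$ within distance $r/2$ of $\mu$. Define
$$\psi(r)=\min_x\max_c\big(R_c(\mu,x)+rw_c(x)\big)_+,\qquad \rho(\epsilon)=\max\{r\ge0:\psi(r)\le\epsilon\}.$$

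**Lemma 1 (Exponent).** *Either $\psi$ vanishes near $0$, in which case we set $\gamma=\infty$, or $\psi(r)\sim\kappa r^\gamma$ for a rational $\gamma\ge1$. Let $\alpha(\mu)=2/\gamma$. Then $\rho(\epsilon)^{-2}\asymp\epsilon^{-\alpha(\mu)}$ for $\epsilon\in(0,1]$. If $\mathcal M=\mathbb R^K$, then also*
$$8\rho(\epsilon)^{-2}\le T^*_\epsilon(\mu)\le8K\rho(\epsilon)^{-2}.$$

We call $\alpha(\mu)$ the *exponent* of the game for the problem under consideration.

### 3.2 Sample Complexity Lower Bound

**Theorem 1 (Lower Bound).** *In each of the three problems, for all $\mu\in\mathcal M$, $\epsilon>0$ and $\delta\le1/20$, every $\delta$-correct algorithm satisfies*
$$\mathbb E_\mu[\tau]\ge\frac{\log(1/\delta)}{40\,\rho(\epsilon)^2}.$$

The proof, in Appendix A, gives each action an independent random bonus. Any fixed answer that is not robust then becomes wrong with probability at least $1/4$. This removes the need to cover the answer space or to let $\delta\to0$. When $\alpha(\mu)>0$, the alternatives converge to $\mu$ as $\epsilon\to0$, so for small $\epsilon$ the bound also holds at interior points of a bounded model class.

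A *strict equilibrium* is a pure profile at which every unilateral deviation is strictly worse. In games without one, exact equilibria are always expensive answers.

**Corollary 1.** *Let $\mu$ have no strict equilibrium, and fix $C_0>0$. Suppose that a $\delta$-correct algorithm for the Nash problem returns, with probability at least $1/2$ under $\mu$, an answer within $C_0\epsilon$ of an exact Nash equilibrium of $\mu$. Then, for small $\epsilon$ and all $\delta\le1/20$,*
$$\mathbb E_\mu[\tau]\ge\kappa\,\epsilon^{-2}\log(1/\delta),$$
*where $\kappa$ depends only on $\mu$ and $C_0$.*

## 4 ON THE POSSIBLE EXPONENTS

### 4.1 Nash Equilibria

**Theorem 2 (Nash Exponents).** *The set of Nash exponents is $\{0,2\}$ for two-player zero-sum games and $\{0,1,2\}$ for two-player games. For every $m\ge3$, the set of Nash exponents of $m$-player games is*
$$\{0,\ 1,\ 4/3\}\ \cup\ \big(\mathbb Q\cap[3/2,\,2]\big).$$

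The first step is to localize the problem. Fix a pure profile $e$. A *deviation* is a pair $d=(i,a)$ with $a\ne e_i$. A product distribution $x$ is described by the probabilities $z_d=x_i(a)$. The *margin* of $d$ is the polynomial
$$g_d(z)=\mu_i(e_i,x_{-i})-\mu_i(a,x_{-i}).$$

**Definition 2.** For $r>0$, a product distribution is an *$(r,\epsilon)$-tremble around $e$* if every deviation $d$ satisfies
$$g_d(z)\ge r\qquad\text{and}\qquad z_d\,g_d(z)\le\epsilon.$$

In particular, a tremble has $\|z\|\le\epsilon/r$.

**Lemma 2 (Localization).** *Let $n=\max_i|A_i|$ and $r>0$.*

1. *Every $(r,\epsilon)$-tremble is $(r,2n\epsilon)$-robust.*
2. *If $\epsilon\le r/2$, every $(2r,\epsilon)$-robust answer is an $(r,\epsilon)$-tremble around some pure profile.*

Now let $e$ be a pure equilibrium, and let $\mathcal T=\{d:g_d(0)=0\}$ be its set of *tied* deviations. Put probabilities $y\in\mathbb R^{\mathcal T}$ on the tied deviations and zero on the others. The tied margins then expand as
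$$My+Q(y)+O(\|y\|^3),\tag{2}$$
where $M$ is a square matrix and $Q$ is a vector of quadratic forms. For two players, they equal $My$ exactly. Consider two conditions on $e$.

- **(L)** There is $u\ge0$ with $Mu>0$.
- **(Q)** There are $u\ge0$ and $v$ such that $Mu\ge0$, $u^\top Mu=0$, and, for all $d\in\mathcal T$,
$$u_d=0\ \Rightarrow\ v_d\ge0,\qquad (Mu)_d=0\ \Rightarrow\ (Mv+Q(u))_d>0.$$

**Proposition 1 (Gaps).** *A game with a strict equilibrium has $\alpha=0$. For any other game:*

1. *If some pure equilibrium satisfies (L), then $\alpha=1$.*
2. *If none satisfies (L) but some satisfies (Q), then $\alpha=4/3$.*
3. *If none satisfies either condition, then $\alpha\ge3/2$.*

*Moreover, $\alpha=2$ if there is no pure equilibrium, or if $m=2$ and no pure equilibrium satisfies (L).*

**Proof Sketch.** Terms of degree $k$ in a margin have size $O((\epsilon/r)^k)$. If $\epsilon=o(r^{3/2})$, only linear terms can create a margin of $r$, which gives (L). If $\epsilon=o(r^{4/3})$, quadratic terms also matter. We then project $y$ onto a cone of solutions of $u\ge0$, $Mu\ge0$, $u^\top Mu=0$. The projection moves $y$ by $O(\sqrt\epsilon)$, so it changes $Q(y)$ by only $o(r)$. This gives (Q), which in turn produces trembles with $\epsilon=O(r^{3/2})$. Appendix B contains the full proof.

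There is no further gap, as the following games show. Fix integers $1\le h\le q$, and let $N=\{0\}\cup\{h,h+1,\dots,q\}$. In the three-player game $G(h,q)$, each player chooses either a *number* in $N$ or a *test*, which is a pair $(j,j')\in N^2$ with $j+j'=q$. A player receives $-1$ in two cases:

- she chooses a positive number, both opponents choose numbers, and the three numbers sum to $q+h$;
- she chooses the test $(j,j')$, and her opponents, in increasing order of index, choose the numbers $j$ and $j'$.

All other payoffs are $0$. In particular, the number $0$ is weakly dominant.

**Proposition 2 (Construction).** *If $q\ge3h$, or if $(h,q)\in\{(1,1),(1,2)\}$, then $G(h,q)$ has Nash exponent $2q/(q+h)$.*

**Proof Sketch.** Playing each positive number $j$ with probability $t^j$ gives margins of order at least $t^q$ and regret of order $t^{q+h}$. Conversely, write $q=kh+b$ with $0\le b<h$. The tests bound the probabilities of $j+h$ and of $j-b$ in terms of the probability of $j$. When $k\ge3$, these two moves form a permutation of an interval of numbers. Multiplying the bounds along the permutation cancels all the probabilities and leaves $\epsilon\ge r^{1+h/q}/2$. See Appendix C.

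**Examples.** Suppose that $2k+1$ voters decide between two options by majority. All receive $1$ if the first option wins and $0$ otherwise. This game has exponent $2k/(k+1)$ (Appendix C).

An intermediate Nash exponent requires a tie, so such games have Lebesgue measure zero. However, $\rho(\epsilon)$ is $2$-Lipschitz in the game. At accuracy $\epsilon$, the characteristic time therefore has the same order throughout a ball of radius $\rho(\epsilon)/4$, which is much larger than $\epsilon$. Moreover, an intermediate exponent is the typical case for win-lose payoffs.

**Proposition 3 (Random Games).** *Let $n\ge2$, and draw all payoffs of an $n\times n$ bimatrix game independently and uniformly from $\{0,1\}$. Its Nash exponent is $1$ with probability at least $1-3n^2(7/8)^n$.*

### 4.2 Correlated Equilibria

With correlation, a rare recommendation can be made strictly optimal by a still rarer event. Chains of this kind give exponents in $(0,1)$, which are impossible for Nash equilibria.

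**Theorem 3 (Correlated Exponents).** *Fix $m\ge2$. The set of exponents of $m$-player games is $\{0\}\cup\{2/k:k=1,2,\dots\}$ for correlated equilibria. It is $\{0\}\cup\{2/k:k=1,\dots,m\}$ for coarse correlated equilibria.*

The proof is in Appendix D.

## 5 AN OPTIMAL ALGORITHM

The algorithm halves a confidence radius until the empirical game has a robust answer. A standard union bound over the epochs would cost a $\log\log(1/\epsilon)$ term. Since exponents are rational, we can avoid it by concentrating the error budget near countably many scales.

**Algorithm 1.** Enumerate $\mathbb Q\cap[0,1]$ as $\beta_1,\beta_2,\dots$, and set
$$j_l=\lceil\beta_l\log_2(1/\epsilon)\rceil,\qquad \delta_j=\frac\delta3\sum_{l\ge1}2^{-l-|j-j_l|}.$$
For $j=1,2,\dots$:

1. Set $r_j=2^{-j}$, and draw $n_j=\lceil8r_j^{-2}\log(2K/\delta_j)\rceil$ fresh samples from each arm.
2. Let $\hat\mu^j$ be their empirical means. If $\hat\mu^j$ has an $(r_j,\epsilon)$-robust answer, return the lexicographically smallest one.

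**Theorem 4.** *In each of the three problems, Algorithm 1 is $\delta$-correct for all $\epsilon\in(0,1]$ and $\delta\le1/20$. For every game $\mu$ there is $C_\mu$ such that, for all such $\epsilon$ and $\delta$,*
$$\mathbb E_\mu[\tau]\le C_\mu\,\epsilon^{-\alpha(\mu)}\log(1/\delta).$$

The proof is in Appendix E. For the two correlated problems, Step 2 is linear programming. For the Nash problem, we make no claim of computational efficiency.

## 6 FUTURE WORK

Our bounds are tight in $\epsilon$ and $\delta$, but we have not optimized their dependence on the size of the game. For two players, Proposition 1 determines the Nash exponent by one linear program per pure equilibrium. We leave open the complexity of computing it with three players. It would also be interesting to find the possible exponents for structured model classes, such as extensive-form games, where some ties are known in advance.

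# Supplementary Material

## A Proof of the Lower Bound

**Proof of Lemma 1.** The function $\psi$ is continuous, nondecreasing and semialgebraic. It tends to infinity, since every answer has a constraint of weight at least $1/|A_1|$. An exact Nash equilibrium has nonpositive regrets in all three problems, so $\psi(r)\le r$. Thus (F1) gives the stated alternative, with $\gamma\ge1$.

If $\gamma=\infty$, then $\rho$ lies between two positive constants on $(0,1]$. Otherwise $\rho(\epsilon)\to0$ as $\epsilon\to0$, and $\psi(\rho(\epsilon))=\epsilon$ gives $\rho(\epsilon)\asymp\epsilon^{1/\gamma}$.

Let $\mathcal M=\mathbb R^K$. If $r>\rho(\epsilon)$, every answer has an alternative within distance $r/2$ of $\mu$. Hence $T_\epsilon^*(\mu)^{-1}\le r^2/8$, and we let $r\downarrow\rho(\epsilon)$. Conversely, all alternatives to a $(\rho(\epsilon),\epsilon)$-robust answer are at distance more than $\rho(\epsilon)/2$. Uniform weights then give $T_\epsilon^*(\mu)^{-1}\ge\rho(\epsilon)^2/(8K)$. ∎

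**Lemma 3 (Random Bonuses).** *Suppose that, with probability at least $\theta>4\delta$ under $\mu$, the output of a $\delta$-correct algorithm is not $(r,\epsilon)$-robust for $\mu$. Then $2r^2\,\mathbb E_\mu[\tau]\ge\mathrm{kl}(\theta/4,\delta)$.*

*Proof.* Let $B_{i,a}$ be independent fair bits, and set
$$\lambda_i^B(p)=\mu_i(p)+2rB_{i,p_i}.$$
In the zero-sum class, also subtract the opponent's bonus. This keeps the game zero-sum and changes no regret. In both cases $\|\lambda^B-\mu\|\le2r$.

Fix an answer $x$ that is not $(r,\epsilon)$-robust. Choose $c=(i,S,a)$ with $R_c(\mu,x)+rw_c(x)>\epsilon$. We have
$$R_c(\lambda^B,x)-R_c(\mu,x)=2r\sum_{b\in S}x_i(b)(B_{i,a}-B_{i,b}).$$
Given $B_{i,a}=1$, this variable is symmetric about $rw_c(x)$. So $x\notin\mathcal X^\star(\lambda^B)$ with probability at least $1/4$.

Averaging over the output under $\mu$, we find a fixed $B$ for which the event $E=\{\hat x\notin\mathcal X^\star(\lambda^B)\}$ has $\mathbb P_\mu(E)\ge\theta/4$. Correctness gives $\mathbb P_{\lambda^B}(E)\le\delta$. Now apply (1). ∎

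**Proof of Theorem 1.** For $r>\rho(\epsilon)$, no answer is $(r,\epsilon)$-robust, so Lemma 3 applies with $\theta=1$. For $\delta\le1/20$,
$$\mathrm{kl}(1/4,\delta)\ge\tfrac14\log(1/\delta)-0.57\ge\tfrac1{20}\log(1/\delta).$$
Let $r\downarrow\rho(\epsilon)$. ∎

**Proof of Corollary 1.** Every exact equilibrium $x^*$ has a constraint $(i,a)$ with regret $0$ and weight at least $1/2$. If some player mixes, take an action in her support with probability at most $1/2$. If $x^*$ is pure, take a tied deviation.

At an answer within $C_0\epsilon$ of $x^*$, this constraint has regret at least $-C\epsilon$, where $C$ depends only on $\mu$ and $C_0$. For small $\epsilon$, its weight is at least $1/4$. The answer is therefore not $(5(C+1)\epsilon,\epsilon)$-robust. Apply Lemma 3 with $\theta=1/2$, noting that $\mathrm{kl}(1/8,\delta)\asymp\log(1/\delta)$ for $\delta\le1/20$. ∎

## B Gaps Between the Nash Exponents

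### B.1 Proof of Lemma 2

For a pure profile $e$, put $\ell_i=\sum_{a\ne e_i}z_{i,a}\,g_{i,a}(z)$. Then
$$R_{i,e_i}=\ell_i,\qquad R_{i,a}=\ell_i-g_{i,a}\quad(a\ne e_i).$$

For a tremble, $r(1-x_i(e_i))\le\ell_i\le n\epsilon$. Thus $R_{i,e_i}+rw_{i,e_i}\le2n\epsilon$. For $a\ne e_i$, we have $R_{i,a}+rw_{i,a}\le\ell_i\le n\epsilon$. This proves the first claim.

Now let $x$ be $(2r,\epsilon)$-robust with $\epsilon\le r/2$. Average the inequalities of player $i$ with weights $x_i(a)$. The regrets average to zero, so
$$2r\Big(1-\sum_ax_i(a)^2\Big)\le\epsilon.$$
A most likely action $e_i$ therefore has $x_i(e_i)\ge3/4$. For $a\ne e_i$, robustness gives
$$g_{i,a}\ge\ell_i+\tfrac32r-\epsilon\ge\ell_i+r.$$
Multiplying by $z_{i,a}$ and summing yields $\ell_i\ge(1-x_i(e_i))\ell_i$, so $\ell_i\ge0$. Hence $g_{i,a}\ge r$. All terms of $\ell_i$ are then nonnegative, and each is at most $\ell_i=R_{i,e_i}\le\epsilon$. ∎

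We use the following two consequences repeatedly.

- **(T1)** Let $a,b>0$. If a $(\kappa t^a,Ct^b)$-tremble exists for all small $t>0$, then $\gamma\ge b/a$.
- **(T2)** If $\gamma>1$, then an $(r,\psi(2r))$-tremble exists for all small $r>0$.

### B.2 Proof of Proposition 1

A strict equilibrium is an $(r,0)$-tremble for some $r>0$, so it gives $\gamma=\infty$. Assume from now on that there is no strict equilibrium.

**Step 1: the conditions produce trembles.** Put zero probability on the untied deviations. For small $y$, their margins stay above a positive constant.

Under (L), take $y=tu$. Every tied margin has order $t$, and $y_dg_d=O(t^2)$. By (T1), $\gamma\ge2$.

Under (Q), take $y=tu+t^2v$, which is nonnegative for small $t$. By (2), each tied margin satisfies
$$g_d=t(Mu)_d+t^2(Mv+Q(u))_d+O(t^3)\ge\kappa t^2.$$
If $u_d>0$, then $(Mu)_d=0$, so $y_d=O(t)$ and $g_d=O(t^2)$. If $u_d=0$, then $y_d=O(t^2)$ and $g_d=O(t)$. In both cases $y_dg_d=O(t^3)$. Hence $\gamma\ge3/2$.

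**Step 2: setup for the converses.** Suppose that $\gamma>1$. By (T2), along a sequence $r\to0$ there are $(r,\epsilon)$-trembles $z$ around a fixed profile $e$, with $\epsilon=\psi(2r)$. Put $s=\epsilon/r$, so that $\|z\|\le s\to0$.

Taking limits in $g_d(z)\ge r$ shows that $e$ is a pure equilibrium. In particular, games without a pure equilibrium have $\gamma=1$.

Since $e$ is not strict, some deviation $d$ is tied. For it, $r\le g_d(z)=O(s)$. Thus $\epsilon\ge\kappa r^2$, and $\gamma\le2$.

An untied deviation has margin bounded away from zero, so its probability is $O(\epsilon)$. Let $y$ be the restriction of $z$ to $\mathcal T$. For $d\in\mathcal T$, we obtain
$$r\le g_d(z)=(My+Q(y))_d+O(s^3+\epsilon).\tag{3}$$
For two players, $g_d(z)=(My)_d+O(\epsilon)$.

**Step 3: $\gamma>3/2$ implies (L).** Here $s^2=o(r)$, so (3) gives $(My)_d\ge r-o(r)>0$ for every $d\in\mathcal T$. Take $u=y$ at a sufficiently small $r$. For two players, the same conclusion needs only $\epsilon=o(r)$, that is, $\gamma>1$.

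**Step 4: $\gamma>4/3$ implies (Q).** Put $\eta=\sqrt\epsilon$. Since $\epsilon=o(r^{4/3})$,
$$s^3=o(r),\qquad s\eta=o(r),\qquad s^2=o(\eta).$$
In particular, (3) gives $(My)_d=g_d(z)+o(\eta)$.

Pass to a subsequence on which $I=\{d\in\mathcal T:y_d>\eta\}$ is fixed. For $d\in I$, the tremble inequalities give $0<g_d(z)\le\eta$. Therefore $y$ violates each constraint of the fixed cone
$$\mathcal C=\{u:\ u\ge0,\ Mu\ge0,\ u_d=0\ (d\notin I),\ (Mu)_d=0\ (d\in I)\}$$
by at most $O(\eta)$. By (F2), there is $u\in\mathcal C$ with $\|u-y\|=O(\eta)$. Since $Q$ is quadratic,
$$\|Q(u)-Q(y)\|=O(s\eta+\eta^2)=o(r).$$

Set $v=y-u$. Membership in $\mathcal C$ gives $u\ge0$, $Mu\ge0$ and $u^\top Mu=0$. If $u_d=0$, then $v_d=y_d\ge0$. If $(Mu)_d=0$, then (3) gives
$$(Mv+Q(u))_d=(My+Q(y))_d+o(r)\ge r-o(r)>0.$$
So (Q) holds for the pair $(u,v)$ obtained at a sufficiently small $r$.

**Conclusion.** If some pure equilibrium satisfies (L), Steps 1 and 2 give $\gamma=2$. If none does, Step 3 gives $\gamma\le3/2$, and $\gamma=1$ when $m=2$. In that case, if some pure equilibrium satisfies (Q), Step 1 gives $\gamma=3/2$. Otherwise Step 4 gives $\gamma\le4/3$. ∎

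## C Games Attaining the Nash Exponents

### C.1 Proof of Proposition 2

**A good tremble.** Let each player choose each positive number $j\in N$ with probability $t^j$, and choose $0$ with the remaining probability. Take $e=(0,0,0)$. The margin of an action is the probability that it would receive $-1$.

Every test has probability zero and margin of order $t^q$. A positive number $j$ receives $-1$ when the opponents choose numbers summing to $q+h-j$. Such a pair exists, namely $(q+h-j,0)$. The margin of $j$ therefore has order $t^{q+h-j}\ge t^q$, and its product with $t^j$ has order $t^{q+h}$. By (T1),
$$\gamma\ge1+h/q.$$

**No tremble is better.** By (T2), for small $r$ there is an $(r,\epsilon)$-tremble with $\epsilon=\psi(2r)$. Its base profile is $(0,0,0)$, because a deviation to the weakly dominant number $0$ cannot have positive margin.

Put $s=\epsilon/r$. Let $X_j,Y_j,Z_j$ be the probabilities with which players $1,2,3$ choose the number $j$. Every deviation has probability at most $s\to0$, so $Z_0\ge1/2$ for small $r$.

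If $(h,q)=(1,1)$, the test $(1,0)$ gives $s\ge r$. If $(h,q)=(1,2)$, the test $(1,1)$ gives $s^2\ge r$. In both cases $\gamma\le1+h/q$.

Now write $q=kh+b$, with $k\ge3$ and $0\le b<h$. For $h\le j\le q-h$, the test $(j,q-j)$ of player $3$ gives
$$X_jY_{q-j}\ge r.\tag{4}$$
The number $j+h$ of player $1$ receives $-1$ against $(q-j,0)$. Hence $X_{j+h}Y_{q-j}Z_0\le\epsilon$. Dividing by (4),
$$X_{j+h}\le2sX_j\qquad(h\le j\le q-h).\tag{5}$$
Starting from $X_h\le s$, this yields $X_{(k-1)h}\le(2s)^{k-1}$. The test $((k-1)h,\,h+b)$ of player $2$ then gives
$$Z_{h+b}\ge r(2s)^{1-k}.$$

For $h+b\le j\le q-h$, the number $j-b$ of player $1$ receives $-1$ against $(q-j,\,h+b)$. Hence $X_{j-b}Y_{q-j}Z_{h+b}\le\epsilon$. Using (4) again,
$$X_{j-b}\le\frac{(2s)^k}{r}X_j\qquad(h+b\le j\le q-h).\tag{6}$$

Consider the interval $W=\{h,\dots,2h+b-1\}$. Since $k\ge3$, it lies in $[h,q-h]$, so $X_j>0$ on $W$ by (4). Map its first $b$ elements by $j\mapsto j+h$ and its last $h$ elements by $j\mapsto j-b$. This is a permutation of $W$.

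Multiply (5) over the first $b$ elements and (6) over the last $h$ elements. The product $\prod_{j\in W}X_j$ cancels, leaving
$$1\le(2s)^b\Big(\frac{(2s)^k}{r}\Big)^h=\frac{(2s)^q}{r^h}.$$
Thus $\psi(2r)=rs\ge r^{1+h/q}/2$, and $\gamma=1+h/q$. ∎

### C.2 Proof of Theorem 2

Lemma 1 and Proposition 1 exclude all unlisted exponents for general-sum games.

In a two-player game, the diagonal blocks of $M$ vanish, and
$$M_{(1,a),(2,b)}=\mu_1(e_1,b)+\mu_1(a,e_2)-\mu_1(a,b)-\mu_1(e).$$
The entry $M_{(2,b),(1,a)}$ is the same expression with $\mu_2$ in place of $\mu_1$. In a zero-sum game, $M$ is therefore skew-symmetric. At a non-strict equilibrium, (L) would give $u\ne0$ and $u^\top Mu>0$, which is impossible. So zero-sum games have exponent $0$ or $2$.

It remains to attain each value. Any game with a strict equilibrium, zero-sum or not, has exponent $0$. The all-zero game has no trembles, so it has exponent $2$ by (T2).

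The $2\times2$ game of the introduction has no strict equilibrium. At $(0,0)$ it has $M=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, which satisfies (L). Its exponent is $1$.

For three players, Proposition 2 gives $1$, $4/3$ and every rational in $[3/2,2)$.

Finally, add a player who has two actions with constant payoffs $0$ and $-1$, and who does not affect the other players. This leaves $\psi(r)$ unchanged for $r\le1$, in all three problems. The examples therefore extend to every larger number of players. ∎

### C.3 Majority Voting

Voting for the first option is weakly dominant, so every tremble is around the unanimous profile. The margin of a voter is the probability that exactly $k$ of the other $2k$ voters deviate.

Equal deviation probabilities $t$ give margins of order $t^k$, so $\gamma\ge1+1/k$ by (T1). Conversely, every $(r,\epsilon)$-tremble satisfies $r\le\binom{2k}{k}(\epsilon/r)^k$. By (T2), $\gamma\le1+1/k$. ∎

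### C.4 Proof of Proposition 3

Consider the following properties.

1. Every column of $\mu_1$ contains at least two ones.
2. For all distinct rows $a,a'$, some column $b$ has $\mu_1(a,b)=\mu_2(a,b)=1$ and $\mu_1(a',b)=0$.
3. Property 2 holds with the players exchanged.

The probability that one of them fails is at most
$$n(n+1)2^{-n}+2n^2(7/8)^n\le3n^2(7/8)^n.$$

Assume that all three hold. The first excludes strict equilibria. The second gives a profile $e$ with $\mu_1(e)=\mu_2(e)=1$, which is a pure equilibrium.

Set $u_d=1$ if both players still receive $1$ after the unilateral deviation $d$, and $u_d=0$ otherwise. Deviations with $u_d=1$ are tied. For a tied deviation $(1,a')$,
$$(Mu)_{(1,a')}=\sum_{b:\,u_{(2,b)}=1}\big(1-\mu_1(a',b)\big).$$
Property 2, applied to the rows $e_1,a'$, supplies a positive term. Its column differs from $e_2$ because $\mu_1(a',e_2)=1$. The same argument applies to player $2$. Thus (L) holds, and Proposition 1 gives $\alpha=1$. ∎

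## D Proof of Theorem 3

In both correlated problems, $\psi(r)$ is the value of a linear program in $(x,\epsilon)$ whose coefficients are affine in $r$. The optimum is attained at a vertex. By Cramer's rule, $\psi(r)$ always equals one of finitely many rational functions of $r$. One of these functions is used along a sequence $r\to0$, so a finite $\gamma$ is an integer.

A strict equilibrium gives $\gamma=\infty$. The all-zero game has $\psi(r)\ge r/|A_1|$, so it gives $\gamma=1$. As in Appendix C.2, we may add players without changing $\gamma$. Three claims remain.

### D.1 Correlated Equilibria: Every $\gamma=k\ge2$ Occurs with Two Players

Each player has actions $1,\dots,k$ and $1',\dots,k'$. The game is symmetric. An unprimed action $a$, played against $b$, pays
$$U(a,b)=\begin{cases}2&\text{if }b=\max\{a-1,1\},\\1&\text{if }b=a+1,\\0&\text{otherwise, including all primed }b.\end{cases}$$
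The primed action pays $U(a',b)=U(a,b)-\mathbf 1\{b=a+1\}$.

**Upper bound on $\psi$.** Let $t=2r\le1/2$. Give mass $1$ to $(1,1)$, and mass $t^a$ to each of $(a,a+1)$ and $(a+1,a)$ for $1\le a<k$. Normalize to obtain $x$.

Given a recommendation $a<k$, the opponent plays $\max\{a-1,1\}$ and $a+1$ in proportions $1:t$. With these weights, obeying earns $2+t$. Any other action that earns $2$ against the first of these two actions earns $0$ against the second. Every remaining action earns at most $1+2t\le2$. So every deviation loses at least $t/(1+t)\ge r$ in conditional expectation, and these constraints have $R_c+rw_c\le0$.

The recommendation $k$ has probability at most $t^{k-1}$ and earns the maximal payoff $2$. Primed actions are never recommended. Hence $\psi(r)\le rt^{k-1}=2^{k-1}r^k$.

**Lower bound on $\psi$.** Let $x$ be $(r,\epsilon)$-robust, with $r\le1$. The deviations $a\to a'$ and $a'\to a$ give
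$$r\,x_i(a)\le x_{-i}(a+1)+\epsilon,\qquad r\,x_i(a')\le\epsilon,$$
where $x_{-i}(k+1)=0$. By downward induction on $a$, each of the $2k$ actions has probability at most $k\epsilon/r^k$. These probabilities sum to one, so $\psi(r)\ge r^k/(2k^2)$.

### D.2 Coarse Correlated Equilibria: $\gamma=k\ge2$ Occurs with $k$ Players

Let all action sets be $\{0,1\}$, and set $p_{k+1}=0$ by convention. The payoffs are $\mu_i(p)=p_i\Delta_i(p)$, where
$$\Delta_1=p_3-p_2,\qquad\Delta_2=p_3-p_1,\qquad\Delta_i=p_{i+1}-(1-p_1)(1-p_2)\quad(3\le i\le k).$$
Write $i^+=\max\{i+1,3\}$ and $\theta_i=x_i(1)$, with $\theta_{k+1}=0$. The regrets are
$$R_{i,1}=\mathbb E_x[(1-p_i)\Delta_i],\qquad R_{i,0}=-\mathbb E_x[p_i\Delta_i],$$
with weights $1-\theta_i$ and $\theta_i$, respectively.

**Upper bound on $\psi$.** Let $t=4r\le1/4$, and draw a profile as follows.

- With probability $t$, exactly one of players $1$ and $2$, chosen by a fair coin, plays $1$.
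- If one of them does, player $3$ plays $1$ with probability $t$.
- For $i\ge4$, if player $i-1$ plays $1$, then player $i$ plays $1$ with probability $t$.

All remaining choices are $0$.

For $i\le2$, we have $R_{i,1}\le(t^2-t)/2\le-r$. For $i\ge3$, we have $R_{i,1}\le t-(1-t)\le-r$.

Given $p_i=1$, we have $\Delta_i=p_{i^+}$. If $i^+\le k$, this gives $R_{i,0}+r\theta_i=(r-t)\theta_i\le0$. Otherwise $R_{i,0}=0$ and $\theta_i\le t^{k-1}$. Hence $\psi(r)\le4^{k-1}r^k$.

**Lower bound on $\psi$.** Let $x$ be $(r,\epsilon)$-robust, with $r\le1$. Since $\Delta_i\le p_{i^+}$, the constraint $(i,0)$ gives $r\theta_i\le\theta_{i^+}+\epsilon$. By downward induction,
$$\theta_1,\theta_2\le(k-1)\epsilon/r^{k-1}.$$
The constraint $(1,1)$ gives $r(1-\theta_1)\le\theta_2+\epsilon$. Thus $r\le\theta_1+\theta_2+\epsilon\le2k\epsilon/r^{k-1}$, and $\psi(r)\ge r^k/(2k)$.

### D.3 Coarse Correlated Equilibria: A Finite $\gamma$ Is at Most $m$

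Suppose that $m<\gamma<\infty$. Along a sequence $r\to0$, take $(r,\epsilon)$-robust answers $x$ with $\epsilon=\psi(r)=o(r^m)$. Let $e_i$ be a most likely action of player $i$, and put $\theta_i=1-x_i(e_i)$. After passing to a subsequence and relabeling the players, $e$ is fixed and $\theta_1\ge\dots\ge\theta_m$. Set $\theta_0=1$ and $\theta_{m+1}=0$. Robustness gives
$$R_{i,e_i}(\mu,x)\le\epsilon-r\theta_i,\qquad R_{i,a}(\mu,x)\le\epsilon-r/2\quad(a\ne e_i).$$

For $0\le j\le m$, obtain $x^j$ from $x$ by replacing the action of every player $i>j$ with $e_i$. This changes each regret by at most $C\theta_{j+1}$. At $x^j$, the constraints $(i,e_i)$ with $i>j$ have zero regret and zero weight. All other constraints have regret at most $\epsilon+C\theta_{j+1}-r\theta_j/2$.

If this bound were negative, $x^j$ would be $(r',0)$-robust for some $r'>0$, contradicting $\gamma<\infty$. Therefore
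$$r\theta_j/2\le\epsilon+C\theta_{j+1}\qquad(0\le j\le m).\tag{7}$$
Downward induction yields $\theta_2=O(\epsilon/r^{m-1})=o(r)$.

Under $x^1$, the opponents of player $1$ play $e_{-1}$. For small $r$, every $a\ne e_1$ satisfies
$$R_{1,a}(\mu,x^1)\le\epsilon-r/2+C\theta_2<0.$$
A best response to $e_{-1}$ has nonnegative regret, so $e_1$ is the unique best response. Consequently,
$$\kappa\theta_1\le R_{1,e_1}(\mu,x^1)\le\epsilon+C\theta_2=o(r).$$
This contradicts (7) with $j=0$, and completes the proof of Theorem 3. ∎

## E Algorithm Analysis

**Proof of Theorem 4.** Since $\sum_{j\in\mathbb Z}2^{-|j|}=3$, we have $\sum_j\delta_j\le\delta$. Let $E_j=\{\|\hat\mu^j-\mu\|\le r_j/2\}$. Given that epoch $j$ is reached, the Gaussian tail bound shows that $E_j$ fails with probability at most $2Ke^{-n_jr_j^2/8}\le\delta_j$.

On $E_j$, an $(r_j,\epsilon)$-robust answer for $\hat\mu^j$ is correct for $\mu$. The error probability is thus at most $\delta$.

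Let $J$ be the first $j\ge1$ with $2r_j\le\rho(\epsilon)$. For $j\ge J$, the game $\mu$ has a $(2r_j,\epsilon)$-robust answer. On $E_j$, this answer is $(r_j,\epsilon)$-robust for $\hat\mu^j$, and the algorithm stops. Epoch $j>J$ is therefore reached with probability at most $20^{-(j-J)}$. In particular, the algorithm stops almost surely.

By Lemma 1, there is an index $l$, depending only on $\mu$, with $\beta_l=\alpha(\mu)/2$. Moreover, $|J-j_l|=O(1)$ uniformly in $\epsilon\in(0,1]$. Keeping only the term $l$ in the definition of $\delta_j$ gives
$$n_j=O\big(4^j(\log(1/\delta)+|j-J|)\big).$$
Hence
$$\mathbb E_\mu[\tau]\le K\sum_{j\le J}n_j+K\sum_{j>J}20^{-(j-J)}n_j=O\big(4^J\log(1/\delta)\big).$$
Finally, $4^J=O(1+\rho(\epsilon)^{-2})=O(\epsilon^{-\alpha(\mu)})$. ∎
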